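# Stochastic Convex Optimization Is as Easy as Linear Optimization: Bagging, Unknown Geometries, and Rademacher Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of stochastic convex optimization, up to universal constants, for every convex feasible set and every seminorm in which the losses are Lipschitz. The rate is the Rademacher complexity of the corresponding *linear* problem. One algorithm attains it in all geometries at once, both in expectation and at every confidence level: average the empirical risk minimizers of all halves of the sample. The algorithm uses no regularizer, norm or step size. It matches the guarantee of the best tuned mirror descent method within a factor of four, and adapts to smoothness, variation and growth conditions. It also learns at rate $n^{-1/2}$ on classes where gradient methods have no dimension-free guarantee.

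## 1 Introduction

Joulani, György and Szepesvári (2017) analyze Follow-the-Regularized-Leader (FTRL) and Mirror Descent (MD) in a form that lets assumptions on the losses be exchanged freely. One ingredient must still be supplied by the user: a regularizer that is strongly convex in a suitable norm. This raises two questions. Does a learner need to know the right geometry? And once the geometry is known, does the best regularizer give the best statistical rate?

For adversarial data, MD with the best regularizer is nearly optimal, and the rate is governed by martingale inequalities (Srebro et al., 2011). For independent data, the known lower bounds involve only sums with independent signs (Sridharan, 2012). These quantities agree in familiar spaces, but not in general. Empirical risk minimization (ERM) does not close the gap. Even on a Euclidean ball, it can require a number of samples proportional to the dimension (Shalev-Shwartz et al., 2010; Feldman, 2016).

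We show that both questions have a negative answer when the learner can minimize sums of sampled convex losses.

### 1.1 Contributions

First, we give a leave-one-out counterpart of the regret decomposition of Joulani et al. For averaged ERM, its forward term is nonpositive and its drift term is bounded by a Rademacher average of finitely many vectors (Sections 2 and 3).

Second, we prove our main result, Theorem 4. For every feasible set and every Lipschitz seminorm, the optimal excess risk at confidence $1-\delta$ is of order
$$
\frac{\mathfrak R_n}{n}+b\min\Big\{1,\sqrt{\frac{\log(1/\delta)}{n}}\Big\}.
$$
Here $\mathfrak R_n$ is the Rademacher complexity of the linear losses and $b$ is the diameter of the feasible set. The algorithm does not depend on the seminorm or on $\delta$. Theorem 6 localizes the expected bound to the sublevel sets of the risk.

Third, we recover the standard convex, smooth, composite and variational bounds for all regularizers simultaneously (Section 5).

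Finally, we determine the minimax regret of random-order online convex optimization in every geometry (Section 6), and treat star-convex losses (Section 7).

### 1.2 Notation and definitions

Let $\mathcal X$ be a nonempty convex subset of a real vector space, and let $\mathcal G=-\mathcal G$ be a nonempty set of linear functionals. Define
$$
\|u\|_{\mathcal G}=\sup_{g\in\mathcal G}\langle g,u\rangle,
\qquad
b=\sup_{x,y\in\mathcal X}\|x-y\|_{\mathcal G},
$$
and assume $b<\infty$. The class $\mathcal F(\mathcal G)$ consists of the convex functions $f:\mathcal X\to\mathbb R$ with $f(x)-f(y)\le\|x-y\|_{\mathcal G}$ for all $x,y\in\mathcal X$.

For $\mathcal C\subseteq\mathcal X$ and independent uniform signs $\epsilon_i$, put
$$
\mathrm{Rad}_{\mathcal C}(h_1,\dots,h_s)=\mathbb E\sup_{x\in\mathcal C}\Big\langle\sum_{i=1}^s\epsilon_ih_i,x\Big\rangle,
\qquad
\mathfrak R_s(\mathcal C)=\sup_{h_1,\dots,h_s\in\mathcal G}\mathrm{Rad}_{\mathcal C}(h_1,\dots,h_s).
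$$
We omit $\mathcal C$ when it equals $\mathcal X$. Translating $\mathcal C$ changes neither quantity, and $\mathfrak R_1=b/2$. By Jensen's inequality, appending vectors cannot decrease $\mathrm{Rad}$.

Repeat each vector $q$ times and apply Jensen's inequality to the absolute values of the block sums. This gives $\mathfrak R_{qs}\ge\mathbb E|\epsilon_1+\dots+\epsilon_q|\,\mathfrak R_s$. The factor equals $3/2$ for $q=3$, and is at least $\sqrt{q/2}$ by Khintchine's inequality. Taking $q=3$ and $q=\lfloor n/s\rfloor$, we obtain
$$
\mathfrak R_{3s}(\mathcal C)\ge\tfrac32\mathfrak R_s(\mathcal C),
\qquad
\mathfrak R_s(\mathcal C)\le2\sqrt{s/n}\;\mathfrak R_n(\mathcal C)\quad(s\le n).
\tag{1}
$$
Throughout, $c,C,C_1$ denote positive universal constants.

## 2 Problem setting: stochastic optimization

The learner knows $\mathcal X$ and receives independent copies $f_1,\dots,f_n$ of a random convex function $f$ with $\mathbb E\sup_{\mathcal X}|f|<\infty$. It returns a point $\hat x\in\mathcal X$. The risk and excess risk are
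$$
F(x)=\mathbb Ef(x),\qquad \mathcal E(x)=F(x)-\inf_{\mathcal X}F.
$$
We take $n$ even, discarding one sample if necessary. All selections of minimizers and subgradients are assumed measurable.

### 2.1 Leave-one-out decomposition

For any points $y_i,z_i,x^*\in\mathcal X$,
$$
\sum_i\big(f_i(y_i)-f_i(x^*)\big)
=\underbrace{\sum_i\big(f_i(z_i)-f_i(x^*)\big)}_{\text{forward term}}
+\underbrace{\sum_i\big(f_i(y_i)-f_i(z_i)\big)}_{\text{drift}}.
\tag{2}
$$
Joulani et al. use a linearized form of this decomposition, with $y_i$ and $z_i$ the iterates before and after round $i$. Their regularizer pays for the drift. Below, $y_i$ averages solutions computed without $f_i$, and $z_i$ averages solutions computed with it. The averaging itself controls the drift.

## 3 The algorithm: Bag-ERM

For a set $W$ of sample indices, called a *bag*, let
$$
w_W\in\operatorname*{argmin}_{x\in\mathcal X}\sum_{i\in W}f_i(x).
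$$
Ties may be broken by any rule that depends only on the multiset of losses in the bag.

> **Bag-ERM.** Return $\displaystyle \hat x=\binom{n}{n/2}^{-1}\sum_{W\subseteq[n],\ |W|=n/2}w_W$.

This is bagging without replacement (Breiman, 1996; Bühlmann and Yu, 2002), applied to the minimizers.

### 3.1 Analysis of Bag-ERM

In this subsection the losses $f_1,\dots,f_N$ are fixed. Let $1\le m<N$, let $W$ be a uniform $m$-subset of $[N]$, and set
$$
y_i=\mathbb E[w_W\mid i\notin W],\qquad
z_i=\mathbb E[w_W\mid i\in W],\qquad
s=\min\{m,N-m\}.
$$
The point $y_i$ does not depend on $f_i$. For each $i$,
$$
\mathbb Ew_W=\frac mNz_i+\Big(1-\frac mN\Big)y_i
=\frac1N\sum_jy_j=\frac1N\sum_jz_j.
\tag{3}
$$

**Lemma 1 (Forward term).** For convex losses and any $x^*\in\mathcal X$, we have $\sum_if_i(z_i)\le\sum_if_i(x^*)$.

*Proof.* Jensen's inequality and the optimality of $w_W$ give
$$
\sum_if_i(z_i)\le\frac Nm\,\mathbb E\sum_{i\in W}f_i(w_W)
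\le\frac Nm\,\mathbb E\sum_{i\in W}f_i(x^*)=\sum_if_i(x^*).\qquad\blacksquare
$$

The next lemma holds for arbitrary points $w_W\in\mathcal X$, whether or not they are minimizers.

**Lemma 2 (Drift).** Fix linear functionals $h_1,\dots,h_N$, bounded on $\mathcal X$, and let
$$
v_W=\frac1{N-m}\sum_{i\notin W}h_i-\frac1m\sum_{i\in W}h_i.
$$
For every $x_0\in\mathcal X$, every nonnegative sublinear function $H$, and every $p\ge1$,
$$
\frac1N\sum_i\langle h_i,y_i-z_i\rangle=\mathbb E\langle v_W,w_W-x_0\rangle,
\tag{4}
$$
$$
\|H(v_W)\|_{L_p}\le\frac2s\max_{|I|=s}\Big\|H\Big(\sum_{i\in I}\epsilon_ih_i\Big)\Big\|_{L_p}.
\tag{5}
$$
In particular,
$$
\frac1N\sum_i\langle h_i,y_i-z_i\rangle\le\frac2s\max_{|I|=s}\mathrm{Rad}\big((h_i)_{i\in I}\big).
\tag{6}
$$

*Proof.* We have $y_i=\frac N{N-m}\mathbb E[\mathbb 1\{i\notin W\}w_W]$ and $z_i=\frac Nm\mathbb E[\mathbb 1\{i\in W\}w_W]$. Since $\mathbb Ev_W=0$, this proves (4).

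Given $W$, draw $i_1,\dots,i_s$ from its complement and $j_1,\dots,j_s$ from $W$, uniformly without replacement. Then
$$
v_W=\mathbb E\Big[\frac1s\sum_{l=1}^s(h_{i_l}-h_{j_l})\,\Big|\,W\Big].
$$
Unconditionally, these $2s$ indices form a uniform tuple of distinct indices. Swapping $i_l$ with $j_l$ preserves their law, so we may insert an independent sign in each summand. Jensen's inequality gives
$$
\|H(v_W)\|_{L_p}\le\frac1s\Big\|H\Big(\sum_l\epsilon_lh_{i_l}-\sum_l\epsilon_lh_{j_l}\Big)\Big\|_{L_p}.
$$
Subadditivity and Minkowski's inequality yield (5). For (6), take $p=1$ and $H(v)=\sup_{x\in\mathcal X}\langle v,x-x_0\rangle$. ∎

The functionals $h_i$ may depend on the entire sample, since the only randomness in Lemma 2 is the choice of bag. This is why we need neither uniform convergence of the losses nor a vector-valued martingale inequality.

**Theorem 3 (Leave-one-out bound).** If $f_1,\dots,f_N\in\mathcal F(\mathcal G)$, then for every $x^*\in\mathcal X$,
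$$
\frac1N\sum_i\big(f_i(y_i)-f_i(x^*)\big)
\le\frac1N\sum_i\|y_i-z_i\|_{\mathcal G}
\le\frac{2\mathfrak R_s}{s}.
$$

*Proof.* The first inequality follows from (2), Lemma 1 and the Lipschitz property. For the second, take the supremum in (6) over $h_1,\dots,h_N\in\mathcal G$. ∎

## 4 Minimax rates in every geometry

Let $M_n$ be the minimax expected excess risk over distributions on $\mathcal F(\mathcal G)$, allowing randomized learners that know $\mathcal G$. Let $Q_n(\delta)$ be the infimum of the numbers $t$ for which some such learner has $\mathbb P(\mathcal E(\hat x)>t)\le\delta$ under every distribution.

**Theorem 4 (Main theorem).** For every $\mathcal X$, every $\mathcal G$ and every distribution on $\mathcal F(\mathcal G)$, Bag-ERM satisfies
$$
\mathbb E\,\mathcal E(\hat x)\le\frac{4\mathfrak R_n}{n}.
\tag{7}
$$
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
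$$
\mathcal E(\hat x)\le\frac{8\mathfrak R_n}{n}+6b\sqrt{\frac{\log(1/\delta)}n}.
\tag{8}
$$
Both bounds are optimal up to universal constants:
$$
\frac{\mathfrak R_n}{6n}\le M_n\le\frac{4\mathfrak R_n}n,
\qquad
Q_n(\delta)\asymp\frac{\mathfrak R_n}n+b\min\Big\{1,\sqrt{\frac{\log(1/\delta)}n}\Big\}
\quad(\delta\le\tfrac18).
$$
The lower bounds hold already for linear losses.

*Proof of (7).* Take $N=n$ and $m=s=n/2$. By (3) and convexity, $F(\hat x)\le\frac1n\sum_iF(y_i)$. Since $y_i$ is independent of $f_i$, we have $\mathbb EF(y_i)=\mathbb Ef_i(y_i)$. Apply Theorem 3, use $\mathfrak R_{n/2}\le\mathfrak R_n$, and optimize over $x^*$. ∎

Inequality (8) is proved in Appendix A, and the lower bounds in Appendix B. The upper bound on $Q_n(\delta)$ also uses the trivial estimate $\mathcal E\le b$.

**Remark 1 (Approximate minimizers).** Suppose each $w_W$ minimizes the average loss of its bag only to accuracy $\eta$. Then Lemma 1 acquires the term $N\eta$, and (7) and (8) acquire the term $\eta$. The minimax statements therefore do not require minimizers to exist.

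**Remark 2 (Polynomially many bags).** In $\mathbb R^d$, let $\hat x_B$ average the minimizers of $B$ independent random bags. John's theorem gives a Euclidean seminorm with $\|u\|_{\mathcal G}\le|u|\le\sqrt d\,\|u\|_{\mathcal G}$. A variance calculation then gives $\mathbb E\|\hat x_B-\hat x\|_{\mathcal G}\le b\sqrt{d/B}$. By (1), $b/\sqrt n\le4\mathfrak R_n/n$. Thus $B=nd$ convex programs suffice for expected excess risk $8\mathfrak R_n/n$.

**Corollary 5 (Banach spaces).** Convex $1$-Lipschitz losses on the unit ball of a separable Banach space $E$ satisfy $M_n\to0$ if and only if $E$ has nontrivial Rademacher type. If $E^*$ has type $2$, then $M_n=O(n^{-1/2})$.

*Proof.* Here $\mathfrak R_n=\sup_{\|g_i\|_*\le1}\mathbb E\|\sum_i\epsilon_ig_i\|_*$. Classically, this is $o(n)$ exactly when $E^*$ has nontrivial type, a property that holds for $E^*$ if and only if it holds for $E$ (see Pisier, 2016). Type $2$ gives $\mathfrak R_n=O(\sqrt n)$. ∎

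Sublinear adversarial regret requires nontrivial *martingale* type, that is, superreflexivity. The nonreflexive type $2$ spaces of James (1978) therefore separate stochastic from online convex optimization.

### 4.1 Localization and fast rates

Suppose that $F$ attains its minimum, and let $\mathcal X_u=\{x\in\mathcal X:\mathcal E(x)\le u\}$. Individual minimizers $w_W$ may lie far outside these sets. Their average nevertheless obeys a localized bound, proved in Appendix C.

**Theorem 6 (Local bound).** Let the losses belong to $\mathcal F(\mathcal G)$. If $\gamma>0$ satisfies
$$
\mathfrak R_n(\mathcal X_u)\le n\sqrt{\gamma u}\qquad\text{for all }u\ge\gamma,
$$
then Bag-ERM satisfies $\mathbb E\,\mathcal E(\hat x)\le C\gamma$.

The condition has the fixed-point form of Bartlett et al. (2005), but involves only linear functions on the sublevel sets.

## 5 Recoveries and extensions

In this section, $N=n$ and $m=n/2$. Write $f'(x)$ for a subgradient, assumed to exist whenever it is used, and put $g_i=f_i'(y_i)$. Bounding the drift in (2) by $\sum_i\langle g_i,y_i-z_i\rangle$, the proof of (7) gives
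$$
\mathbb E\,\mathcal E(\hat x)
\le\frac1n\mathbb E\sum_i\langle g_i,y_i-z_i\rangle
\le\frac4n\,\mathbb E\,\mathrm{Rad}(g_1,\dots,g_n).
\tag{9}
$$
Any online linear regret bound on $\mathcal X$ that is invariant under sign changes of the gradients dominates $\mathrm{Rad}$. To see this, feed the algorithm gradients with random signs (cf. Foster et al., 2017). Hence (9) is at most $4/n$ times the expectation of the best such bound in hindsight, evaluated at $g_1,\dots,g_n$. This includes the diagonal and full-matrix AdaGrad bounds.

Now let $\|\cdot\|$ be any norm, let $r$ be $1$-strongly convex on $\mathcal X$ in that norm, and put $\Delta=\sup_{\mathcal X}r-\inf_{\mathcal X}r$. These objects enter only the analysis.

**Lemma 7 (Stability in every norm).** We have $\mathrm{Rad}(h_1,\dots,h_n)\le\big(2\Delta\sum_i\|h_i\|_*^2\big)^{1/2}$. For every sample,
$$
\sum_i\|y_i-z_i\|^2\le32\Delta.
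$$

*Proof.* The first claim is standard (Kakade et al., 2008). Let $r^*(v)=\sup_{x\in\mathcal X}\{\langle v,x\rangle-r(x)\}$. Strong convexity at midpoints gives
$$
\tfrac12r^*(v+h)+\tfrac12r^*(v-h)
\le r^*(v)+\sup_{t\ge0}\big\{\tfrac t2\|h\|_*-\tfrac{t^2}8\big\}
=r^*(v)+\tfrac12\|h\|_*^2.
$$
Iterating yields $\lambda\,\mathrm{Rad}\le\Delta+\frac{\lambda^2}2\sum_i\|h_i\|_*^2$ for all $\lambda>0$. Optimize over $\lambda$.

For the second claim, let $S=\sum_i\|y_i-z_i\|^2$. Choose $h_i$ with $\|h_i\|_*=\|y_i-z_i\|$ and $\langle h_i,y_i-z_i\rangle=\|y_i-z_i\|^2$. Then (6) gives $S\le4\sqrt{2\Delta S}$. ∎

For a composite objective $F+\psi$, with $\psi:\mathcal X\to\mathbb R$ convex, we run Bag-ERM on the losses $f_i+\psi$ and measure excess risk in $F+\psi$. No Lipschitz condition is imposed on $\psi$.

**Corollary 8.** Let $D=32\Delta/n$. The following bounds hold simultaneously for every norm and every regularizer $r$ as above.

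| Setting | Assumption | Expected excess risk at most |
|---|---|---|
| (i) Convex | $\mathbb E\Vert f'(x)\Vert_*^2\le G^2$ for each $x$ | $G\sqrt D$ |
| (ii) Small loss | $\Vert f'(x)\Vert_*^2\le2Lf(x)$ | $\sqrt{2LD\inf F}+2LD$ |
| (iii) Composite, smooth | $F$ is $L$-smooth, and $\mathbb E\Vert f'(x)-\nabla F(x)\Vert_*^2\le\sigma^2$ for each $x$ | $\sigma\sqrt D+LD/2$ |
| (iv) Composite, variational | $f-F$ is $\Lambda$-Lipschitz, and $\mathbb E\Lambda^2\le v^2$ | $v\sqrt D$ |
| (v) Growth | $f$ is $G$-Lipschitz, $F$ has a minimizer, and $0\le r\le A\mathcal E^\theta$ with $\theta\in[0,1]$ | $C(AG^2/n)^{1/(2-\theta)}$ |

The proof is in Appendix D. Row (i) is four times the tuned MD bound $G\sqrt{2\Delta/n}$. Row (iv) requires no smoothness. If $F$ is $\mu$-strongly convex, row (v) with $r=\mathcal E/\mu$ gives $CG^2/(\mu n)$, even when no individual loss is strongly convex.

## 6 Online learning in random order

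An adversary chooses $T$ losses in $\mathcal F(\mathcal G)$, and they are revealed in uniformly random order, as in Sherman et al. (2021).

**Theorem 9.** The minimax expected regret lies between $\mathfrak R_T$ and $14\mathfrak R_T$. The upper bound is attained without knowledge of $\mathcal G$ or $T$.

*Proof.* In round $t\ge2$, average the minimizers over all bags of $s=\lfloor t/2\rfloor$ past losses. Given the set of the first $t$ losses, the current loss is uniform in that set. By Theorem 3 and (1), the expected regret in this round is at most
$$
2\mathfrak R_s/s\le4\mathfrak R_T/\sqrt{sT}.
$$
Each $s\le T/2$ occurs at most twice, so these rounds cost at most $12\mathfrak R_T$ in total. The first round costs at most $b\le2\mathfrak R_T$.

For the lower bound, use the linear losses $\epsilon_ih_i$ with $h_i\in\mathcal G$. Every learner has expected loss zero, so its expected regret is $\mathrm{Rad}(h_1,\dots,h_T)$. ∎

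## 7 Application to non-convex optimization

The bound extends to losses that share a center of $\tau$-star-convexity.

**Corollary 10.** Suppose that each loss is differentiable with gradients in $\mathcal G$. Suppose also that, for a known $\tau>0$ and an unknown $x^*\in\mathcal X$, almost surely
$$
\tau\big(f(y)-f(x^*)\big)\le\langle\nabla f(y),y-x^*\rangle\qquad\text{for all }y\in\mathcal X.
$$
Run Bag-ERM on the losses
$$
\phi_i(x)=\sup_{y\in\mathcal X}\big\{f_i(y)+\tau^{-1}\langle\nabla f_i(y),x-y\rangle\big\}.
$$
Then $\mathbb EF(\hat x)-F(x^*)\le4\mathfrak R_n/(\tau n)$.

*Proof.* Taking $y=x$ gives $\phi_i\ge f_i$, and the assumption then gives $\phi_i(x^*)=f_i(x^*)$. Each $\phi_i$ is a supremum of affine functions with slopes in $\mathcal G/\tau$, so $\phi_i\in\mathcal F(\mathcal G/\tau)$. Apply (7). ∎

This is a statement about sample complexity, since evaluating $\phi_i$ may be expensive.

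## 8 Discussion

### 8.1 Comparison to mirror descent and FTRL

The following example, proved in Appendix E, shows that no choice of regularizer makes the linearized algorithms attain Theorem 4.

**Proposition 11.** For every $k\ge1$ there is a finite-dimensional pair $(\mathcal X,\mathcal G)$ with these properties.

1. $\mathfrak R_n\le C\sqrt n$ for all $n$.
2. Every function that is $1$-strongly convex in $\|\cdot\|_{\mathcal G}$ has range at least $k/8$ on $\mathcal X$.
3. If $q+1\le k/(3\log_2k+15)$, every randomized method making $q$ value and subgradient queries in $\mathcal X$ has expected excess risk at least $1/2$ on some instance.

Our results need stronger access than those of Joulani et al. Their stochastic bounds use one gradient per sample and impose convexity, or star-convexity, only on $F$. We impose it on each loss and solve empirical problems. Their bounds can also depend on $r(x^*)$, whereas rows (i)–(iv) depend on the range of $r$.

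### 8.2 Comparison to work on adaptivity

McMahan and Streeter (2010) compete with quadratic regularizers on particular feasible sets. Cheng et al. (2019) establish the minimax optimality of diagonal rescaling on quadratically convex sets. Foster et al. (2017) obtain empirical Rademacher regret bounds with a factor depending on the martingale unconditionality (UMD) constant of the space. Lawrence et al. (2025) and Gupta et al. (2026) adapt to finite collections of geometries. For independent data, our bounds cover all geometries with universal constants.

There is no conflict with the lower bounds of Carmon and Hinder (2024). Those concern an unknown distance to the optimum, while our benchmark refers to the given set $\mathcal X$.

### 8.3 Comparison to work on ERM and bagging

Carmon, Livni and Yehudayoff (2024) bound the sample complexity of ERM in general norms by a Rademacher term plus $\widetilde O(d/\varepsilon)$, where $\varepsilon$ is the target accuracy. Theorem 4 shows that bagging removes the latter term. Larsen (2023) proved that bagging is optimal for realizable binary classification, by a different argument.

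The closest precursor of Lemma 2 is the work of Soloff et al. (2024a,b). They show that bagging stabilizes any bounded algorithm with real or Hilbert-space outputs, by expressing leave-one-out differences as covariances with the inclusion indicators. Identity (4) uses the same idea. Here it is paired with sample-dependent linear functionals, which gives a bound in every seminorm, and with Lemma 1, which converts that bound into optimal excess risk.

The forward and reverse martingale argument in Appendix A is due to Aden-Ali et al. (2023). The lower bounds use standard random-sign and testing arguments (cf. Sridharan, 2012).

## 9 Conclusion and future work

In every geometry, convex Lipschitz losses have the same minimax statistical rate as linear losses, and the geometry need not be known. It remains open whether this holds when only the expected loss is convex. Another question is whether the $nd$ empirical problems of Remark 2 can be replaced by a few passes over the sample.

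## Appendix A. Proof of the high-probability bound

Fix the bag size $m=n/2$. For $m\le k\le n$, let $x_k$ be the average of $w_W$ over the $m$-subsets of $[k]$, so that $x_n=\hat x$. Fix $x^*\in\mathcal X$, and put
$$
u_k=f_{k+1}(x_k)-f_{k+1}(x^*)\in[-b,b].
$$
Let $\mathcal S_k$ be the $\sigma$-field of events invariant under permutations of the first $k$ losses. These $\sigma$-fields decrease with $k$, and $u_k$ is $\mathcal S_k$-measurable.

Let $K$ consist of the indices $k\le n-1$ with $k+1-m\ge m/2$. Its size $q$ is at least $n/4$. The conditional expectation $\mathbb E[u_k\mid\mathcal S_{k+1}]$ is the leave-one-out average of Theorem 3, with $N=k+1$ and $s=k+1-m$. For $k\in K$ it is therefore at most $8\mathfrak R_n/n$.

Define
$$
U=\sum_{k\in K}\big(F(x_k)-F(x^*)-u_k\big),
\qquad
V=\sum_{k\in K}\big(u_k-\mathbb E[u_k\mid\mathcal S_{k+1}]\big).
$$
Then
$$
Y:=\frac1q\sum_{k\in K}\big(F(x_k)-F(x^*)\big)\le\frac{8\mathfrak R_n}n+\frac{U+V}q.
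$$
The summands of $U$ are martingale differences in forward time, and those of $V$ are martingale differences in reverse time. Each lies conditionally in an interval of length $2b$. By Hoeffding's lemma, both $\mathbb Ee^{\lambda U}$ and $\mathbb Ee^{\lambda V}$ are at most $e^{\lambda^2qb^2/2}$. Cauchy–Schwarz gives, for $\lambda\ge0$,
$$
\mathbb Ee^{\lambda(Y-8\mathfrak R_n/n)}\le e^{2\lambda^2b^2/q}\le e^{8\lambda^2b^2/n}.
$$

Averaging $x_k$ over all permutations of the sample gives $\hat x$. Convexity therefore implies $F(\hat x)-F(x^*)\le\mathbb E[Y\mid\mathcal S_n]$. By Jensen's inequality, the last display holds with $F(\hat x)-F(x^*)$ in place of $Y$. Let $F(x^*)\downarrow\inf F$ and apply Chernoff's bound. For $b>0$, this gives
$$
\mathbb P\big(\mathcal E(\hat x)>8\mathfrak R_n/n+t\big)\le e^{-nt^2/(32b^2)},
$$
which proves (8). The case $b=0$ is trivial. ∎

## Appendix B. Proof of the lower bounds

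Translate so that $0\in\mathcal X$, and let $H(v)=\sup_{x\in\mathcal X}\langle v,x\rangle$. Put $N=3n$. Given $\eta>0$, choose $h_1,\dots,h_N\in\mathcal G$ with $\mathrm{Rad}(h_1,\dots,h_N)\ge\mathfrak R_N-\eta$.

Draw signs $\epsilon_1,\dots,\epsilon_N$ once. Each sampled loss is $-\epsilon_I\langle h_I,\cdot\rangle$, with $I$ uniform on $[N]$. Reveal both $I$ and $\epsilon_I$ to the learner, and let $J$ be the set of observed indices. Any output $\tilde x$ satisfies
$$
N\mathcal E(\tilde x)\ge Z:=
H\Big(\sum_{i\le N}\epsilon_ih_i\Big)
-H\Big(\sum_{i\in J}\epsilon_ih_i\Big)
-\sum_{i\notin J}\epsilon_i\langle h_i,\tilde x\rangle.
$$
The last term has mean zero given $J$. Since $|J|\le n$, (1) gives
$$
\mathbb E[Z\mid J]\ge\mathfrak R_{3n}-\mathfrak R_n-\eta\ge\tfrac12\mathfrak R_n-\eta.
$$
Letting $\eta\downarrow0$ proves $M_n\ge\mathfrak R_n/(6n)$.

Given $J$, each of the three terms of $Z$ has variance at most $Nb^2$. For the first two this follows from Efron–Stein, and for the third from the independence of the unseen signs. Thus $Z$ has conditional standard deviation at most $3b\sqrt N$. By Chebyshev's inequality, $Z\ge\frac12\mathfrak R_n-\eta-6b\sqrt N$ with probability at least $3/4$. Hence, for $\delta\le1/8$,
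$$
Q_n(\delta)\ge\frac{\mathfrak R_n}{6n}-\frac{4b}{\sqrt n}.
\tag{10}
$$

Next choose $g\in\mathcal G$ whose range $w$ on $\mathcal X$ is arbitrarily close to $b$, and set
$$
\alpha=\min\Big\{\frac12,\sqrt{\frac{\log(1/\delta)}{12n}}\Big\}.
$$
Consider the losses $\zeta\langle g,\cdot\rangle$, where the random sign $\zeta$ has mean $\alpha$ under one distribution and $-\alpha$ under the other. At every point, the two excess risks sum to $\alpha w$. The relative entropy between the two sample laws is
$$
n\alpha\log\frac{1+\alpha}{1-\alpha}\le3n\alpha^2\le\tfrac14\log(1/\delta).
$$
The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. Under one of the two distributions, the excess risk is therefore at least $\alpha w/2$ with probability at least $\frac14\delta^{1/4}>\delta$. Consequently,
$$
Q_n(\delta)\ge cb\min\Big\{1,\sqrt{\log(1/\delta)/n}\Big\}\ge cb/\sqrt n.
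$$
Together with (10), this also gives $\mathfrak R_n/n\le CQ_n(\delta)$, which completes the proof. ∎

## Appendix C. Proof of Theorem 6

Use the points $x_k$ of Appendix A, and put $a_k=\mathbb E\,\mathcal E(x_k)\le b$. Let $x^*$ minimize $F$. We first prove that
$$
a_k\le C_1\sqrt{\frac{n\gamma\max\{a_j,\gamma\}}{k+1-j}}
\qquad(m\le j\le k<n).
\tag{11}
$$

**Step 1: Regrouping the bags.** Set $N=k+1$ and $s=N-j$, so $s\le m\le j$. For each $j$-subset $V\subseteq[N]$, let $x_V$ be the average of $w_W$ over the $m$-subsets of $V$. For uniform $V$, averaging over $V$ alone gives
$$
\mathbb E_Vx_V=\mathbb E_Ww_W,
\qquad
\mathbb E_V[x_V\mid i\notin V]=y_i.
$$
Put $z_i'=\mathbb E_V[x_V\mid i\in V]$. Applying (3) to both families of points shows that
$$
y_i-z_i=\frac jm(y_i-z_i').
$$
Since $j\le2m$, the first inequality of Theorem 3 yields
$$
a_k\le\frac2N\,\mathbb E\sum_i\|y_i-z_i'\|_{\mathcal G}.
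\tag{12}
$$

**Step 2: Localizing the drift.** Condition on the sample and fix $h_1,\dots,h_N\in\mathcal G$. We apply Lemma 2 to the points $x_V$, with
$$
H_u(v)=\sup_{x,x'\in\mathcal X_u}\langle v,x-x'\rangle.
$$
Kahane's inequality states that the $L_4$ and $L_1$ norms of any seminorm of a Rademacher sum agree up to a universal constant. Together with (5), (1) and the hypothesis, it gives
$$
\|H_u(v_V)\|_{L_4}\le\frac{C\,\mathfrak R_s(\mathcal X_u)}s\le2C\sqrt{\frac{n\gamma u}s}
\qquad(u\ge\gamma).
$$

Let $a=\max\{a_j,\gamma\}$ and $\pi_l=\mathbb P_V(\mathcal E(x_V)>2^la)$. Pointwise,
$$
\langle v_V,x_V-x^*\rangle
\le H_a(v_V)+\sum_{l\ge0}\mathbb 1\{\mathcal E(x_V)>2^la\}\,H_{2^{l+1}a}(v_V).
$$
Use (4) and Hölder's inequality, and then take the supremum over the $h_i$:
$$
\frac1N\sum_i\|y_i-z_i'\|_{\mathcal G}
\le2C\sqrt{\frac{n\gamma a}s}\Big(1+\sum_{l\ge0}2^{(l+1)/2}\pi_l^{3/4}\Big).
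$$
Now average over the sample. The point $x_V$ has the same law as $x_j$, so Markov's inequality gives $\mathbb E\pi_l\le2^{-l}$. By Jensen's inequality, $\mathbb E\pi_l^{3/4}\le2^{-3l/4}$. The series thus has expectation bounded by a universal constant. With (12), this proves (11).

**Step 3: Solving the recursion.** Let $M=\max_{1\le t\le m}t\,a_{m+t-1}$, which is finite. In (11), take $k=m+t-1$ and $j=m+\lceil t/2\rceil-1$. Then $k+1-j\ge t/2$ and
$$
\max\{a_j,\gamma\}\le\frac2t\max\{M,n\gamma\}.
$$
It follows that $M\le2C_1\sqrt{n\gamma\max\{M,n\gamma\}}$, and hence $M\le\max\{1,4C_1^2\}\,n\gamma$. Finally, (3) and convexity give $a_n\le a_{n-1}\le2M/n$. ∎

## Appendix D. Proof of Corollary 8

**Rows (i) and (ii).** Let $a=\mathbb E\,\mathcal E(y_1)$, which is at least $\mathbb E\,\mathcal E(\hat x)$. By (2), Lemma 1, Cauchy–Schwarz and Lemma 7,
$$
a\le\frac1n\mathbb E\sum_i\langle g_i,y_i-z_i\rangle\le\sqrt{D\,\mathbb E\|g_1\|_*^2}.
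$$
Since $y_1$ is independent of $f_1$, the second moment is at most $G^2$ in (i), and at most $2L(a+\inf F)$ in (ii). Solving the quadratic inequality in the second case gives the stated bound.

**Rows (iii) and (iv).** Put $\Phi=F+\psi$ and $e_i=f_i-F$. Apply (3), convexity, and Lemma 1 for the losses $f_i+\psi$:
$$
\Phi(\hat x)\le\frac1n\sum_i\Phi(z_i)
\le\frac1n\sum_i\big(f_i(x^*)+\psi(x^*)-e_i(z_i)\big).
$$
Independence gives $\mathbb Ee_i(y_i)=0$. Therefore
$$
\mathbb E\Phi(\hat x)-\Phi(x^*)\le\frac1n\mathbb E\sum_i\big(e_i(y_i)-e_i(z_i)\big).
$$
In (iii), convexity of $f_i$ and smoothness of $F$ bound the $i$th summand by
$$
\langle g_i-\nabla F(y_i),y_i-z_i\rangle+\tfrac L2\|y_i-z_i\|^2.
$$
In (iv), it is at most $\Lambda_i\|y_i-z_i\|$. Cauchy–Schwarz and Lemma 7 finish both cases.

**Row (v).** Take $\mathcal G$ to be the dual ball of radius $G$. The range of $r$ on $\mathcal X_u$ is at most $Au^\theta$. Lemma 7, applied to $\mathcal X_u$, gives $\mathfrak R_n(\mathcal X_u)\le G\sqrt{2Au^\theta n}$. Theorem 6 then applies with $\gamma=(2AG^2/n)^{1/(2-\theta)}$. ∎

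## Appendix E. Proof of Proposition 11

Let $\mathcal X$ be the simplex on the leaves $\{0,1\}^k$ of a binary tree. For a node $v$, let $x(v)$ be the mass below $v$. Let $\mathcal G$ consist of the functionals $x\mapsto\pm x(v)$.

**Part 1.** The supremum defining $\mathrm{Rad}$ is attained at a leaf. The root-to-leaf paths, viewed as sets of nodes, have VC dimension one. Indeed, no path contains two incomparable nodes, or a node without its ancestor. Dudley's bound $C\sqrt{\mathrm{VC}\cdot n}$ for Rademacher sums of VC classes gives the claim.

**Part 2.** The uniform distribution below a node is the midpoint of the uniform distributions below its two children. The latter two are at distance one. Hence the average of a $1$-strongly convex function over these distributions increases by at least $1/8$ from each level to the next.

**Part 3.** Draw a uniform leaf $\omega$, set $\eta=1/(4k)$, and let every loss equal
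$$
f_\omega(x)=\max_{0\le t\le k}\big\{1-x(\omega_{\le t})-t\eta\big\}.
$$
This function belongs to $\mathcal F(\mathcal G)$ and has minimum zero. The oracle returns its value and the gradient of the first maximizing term.

At each query $x$, reveal further bits of $\omega$ until the revealed prefix has mass at most $\eta$ under $x$, or all $k$ bits are known. Suppose this stops at depth $t<k$. Every deeper term is at most $1-(t+1)\eta$, and the $t$th term is at least this value. The oracle's answer is therefore determined by the revealed prefix, and $f_\omega(x)\ge3/4$.

The unrevealed bits remain uniform. A query reveals more than $j$ new bits only if a uniform descendant $j$ levels down has mass greater than $\eta$. This has probability at most $\min\{1,2^{-j}/\eta\}$. Summing over $j\ge0$, each query reveals at most $\log_2k+5$ bits in expectation.

Count the output as one more query. By Markov's inequality, all $k$ bits are revealed with probability at most $(q+1)(\log_2k+5)/k\le1/3$. The expected excess risk is thus at least $\frac23\cdot\frac34=\frac12$. ∎
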